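# Sharp dependence exponents for kernel estimators of mode under ψ-weak dependence

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how fast ψ-weak dependence must decay for the kernel mode estimator to keep the limit law it has for independent data. The kernel is smooth and rapidly decreasing, the bivariate densities are uniformly bounded, the dependence coefficients are $O(r^{-a})$, and the bandwidth is $n^{-\beta}$ with $0<\beta<1$. At a nondegenerate mode, the critical value of $a$ is $\max\{3,2\beta/(1-\beta)\}$ under $\psi_1$-dependence and $\max\{2,(1+\beta)/(1-\beta)\}$ under $\psi_2$-dependence. Above this value, the estimator is asymptotically normal for $\beta\ne1/5$ and has a non-normal limit for $\beta=1/5$. Below it, even the rate can deteriorate by a power of $n$. For the bandwidths in the normality theorem of Hwang and Shin (2016), the exponents 12 and 9 are thus lowered to 3 and 2. When $a$ exceeds 3 or 2, respectively, and $\beta\ge1/5$, we also find the worst-case rate exponents, in probability and almost completely. The boundary cases are left open.

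**Keywords** Weak dependence · Kernel estimator · Mode · Asymptotic normality · Critical exponent · Bandwidth

## 1 Introduction

Our subject is the maximizer of a kernel density estimator computed from a stationary sequence that is ψ-weakly dependent in the sense of Doukhan and Louhichi (1999). Hwang and Shin (2016, Theorem 3) obtained its asymptotic normality for bandwidths $h$ with $nh^5\to\infty$ and dependence coefficients $O(r^{-a})$. They require $a>12$ under $\psi_1$-dependence and $a>9$ under $\psi_2$-dependence. We ask which exponent is really needed, and how it varies with the bandwidth.

For the density estimator at a single point, central limit theorems under weak dependence are due to Coulon-Prieur and Doukhan (2000), Doukhan and Louhichi (2001) and Bardet et al. (2008). The last paper needs an exponent above 3 for causal θ-dependence. For λ-dependence it needs an exponent above 5 and a restriction on the bandwidth.

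For independent data, the limit theory of the mode estimator was developed by Parzen (1962), Eddy (1980) and Romano (1988), and Mokkadem and Pelletier (2003) included degenerate modes. Their normal limits rest on linearization, which breaks down for small bandwidths. Upper bounds on the error were given by Vieu (1996), Herrmann and Ziegler (2004) and Shi et al. (2009). Recent work under other forms of dependence, such as El Alem et al. (2026) and Ba et al. (2026), also gives upper bounds.

For small bandwidths, many random peaks compete for the maximum. Mammen et al. (1992) studied the number of such peaks, and Bayramoglu (2026) studied the related location of the smallest spacing. The Gaussian version of the problem, maximizing a stationary process minus a flat parabola, is known from Burgers turbulence (Kida 1979; Molchanov et al. 1995). Our extreme value argument follows the idea of those two papers.

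This paper finds the critical exponent for every bandwidth $n^{-\beta}$, $0<\beta<1$, at a nondegenerate mode. We keep the bounded bivariate densities of Hwang and Shin and use smooth, rapidly decreasing kernels. The critical exponent is constant for large bandwidths and tends to infinity as $\beta\to1$. Above it we obtain the limit laws, and below it we construct counterexamples.

The main tool is a uniform tail bound, proved by applying a splitting argument in the spirit of Hoffmann-Jørgensen (1974) at several time scales, each with its own spatial resolution. The bound resembles the polynomial term of the Fuk–Nagaev inequality for mixing sequences (Rio 2017). We combine it with Bernstein blocks, the dependent Lindeberg method (Bardet et al. 2008) and the smooth maximum (Chatterjee 2005; Chernozhukov et al. 2013).

Section 2 recalls the dependence conditions, and Sect. 3 states the rates and limit laws. Section 4 describes their consequences for the bandwidth. Section 5 gives the counterexamples and Sect. 6 concludes. The Appendix contains auxiliary results and all proofs.

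## 2 ψ-weakly dependent processes

Let $(X_t)_{t\in\mathbb Z}$ be strictly stationary and real valued. Lipschitz constants refer to the $l_1$-norm.

**Definition 1** (Doukhan and Louhichi 1999) The sequence is *ψ-weakly dependent* with coefficients $\epsilon_r\downarrow0$ if

$$|\mathrm{Cov}(\Phi_1(X_{i_1},\dots,X_{i_u}),\Phi_2(X_{j_1},\dots,X_{j_v}))|\le\psi\,\epsilon_r\tag{1}$$

for all Lipschitz functions $\Phi_1,\Phi_2$ bounded by 1 and all $i_1<\dots<i_u<i_u+r\le j_1<\dots<j_v$. We consider

$$\psi_1=\min(u,v)\,\mathrm{Lip}(\Phi_1)\mathrm{Lip}(\Phi_2),\qquad \psi_2=4(u+v)\min\{\mathrm{Lip}(\Phi_1),\mathrm{Lip}(\Phi_2)\}.$$

We take the indices to be distinct, since with unlimited repetitions $\psi_1$ would force independence.

Put $\kappa=2$ for $\psi_1$ and $\kappa=1$ for $\psi_2$. If $\epsilon_r=O(r^{-a})$, $u,v\le l$, and both Lipschitz constants are at most $\Lambda$, then

$$|\mathrm{Cov}(\Phi_1,\Phi_2)|\le C\,l\,\Lambda^\kappa r^{-a}.\tag{2}$$

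Theorems 1–3 use (1) only through (2). With $\kappa=1$ they therefore also hold under θ- and η-dependence, where $\psi$ is $v\,\mathrm{Lip}(\Phi_2)$ and $u\,\mathrm{Lip}(\Phi_1)+v\,\mathrm{Lip}(\Phi_2)$, respectively.

## 3 Large sample analysis

Let $f$ be the density of $X_0$, let $I$ be a compact interval, and set

$$\hat f_n(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big).$$

We write $\hat\theta_n$ for any measurable maximizer of $\hat f_n$ on $I$, and $\theta_n$ for any maximizer of $E\hat f_n$ on $I$. A sequence $Y_n$ tends to zero *almost completely* if $\sum_nP(|Y_n|>\varepsilon)<\infty$ for all $\varepsilon>0$. We write $Y_n=O_{a.co}(R_n)$ if $\sum_nP(|Y_n|>MR_n)<\infty$ for some $M$.

**Assumption 1**

(A1) The density $f$ is bounded, and is continuous on a neighborhood of $I$. It has a unique maximizer $\theta$ on $I$, which is an interior point. For some $b,\phi>0$, $f(\theta)-f(\theta+y)\sim b|y|^\phi$ as $y\to0$.

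(A2) The kernel has a Lipschitz second derivative, $\int K=1$ and $\int uK(u)\,du=0$. The functions $K,K',K''$ and, almost everywhere, $K'''$ are $O(|u|^{-q})$ at infinity for every $q$.

(A3) The pairs $(X_0,X_r)$, $r\ge1$, have uniformly bounded densities. The sequence is $\psi_1$- or $\psi_2$-weakly dependent with $\epsilon_r=O(r^{-a})$.

(A4) The bandwidth is deterministic, and $n^{-\beta}\le h\le n^{-\beta_0}$ for large $n$, where $0<\beta_0\le\beta<1$.

The tail condition in (A2) is stronger than that of Hwang and Shin (2016). It holds for the Gaussian kernel, which they use, and for smooth compactly supported kernels of any order. We call the mode *nondegenerate* if $f''(\theta)$ exists and is negative. Then $\phi=2$ and $b=|f''(\theta)|/2$.

We begin with rates.

**Theorem 1** *Let (A1)–(A4) hold with $a>1+\kappa$. For $\varepsilon>0$ put*

$$R_{n,j}=h+n^\varepsilon\Big(\frac{\sqrt{nh}+n^{j/(a+\kappa)}}{nh}\Big)^{1/\phi}.$$

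*Then $\hat\theta_n-\theta=O_p(R_{n,1})$ and $\hat\theta_n-\theta=O_{a.co}(R_{n,2})$.*

For limit laws, the critical exponent is

$$a^*(\beta)=\max\Big\{1+\kappa,\ \frac2{1-\beta}-\kappa\Big\}.\tag{3}$$

Let $\lambda_0=\int K^2$, $\lambda_1=\int(K')^2$ and $\gamma_n=nh^{2\phi+1}$. With $B$ a two-sided Brownian motion, put

$$G(s)=\sqrt{f(\theta)}\int K(s-v)\,dB(v),\qquad Q(s)=b\int K(s-v)|v|^\phi\,dv.$$

**Theorem 2** *Let (A1)–(A4) hold with $a>a^*(\beta)$.*

(a) *If $\gamma_n\to\infty$ and $Q$ has a unique minimizer $s_0$, with $Q''(s_0)>0$, then*

$$\sqrt{\gamma_n}\,(\hat\theta_n-\theta_n)/h\xrightarrow{\mathcal D}N\big(0,\lambda_1f(\theta)/Q''(s_0)^2\big).$$

(b) *If $\gamma_n\to\gamma\in(0,\infty)$, then $(\hat\theta_n-\theta)/h$ converges in distribution to the almost surely unique maximizer of $G-\sqrt\gamma\,Q$.*

(c) *If $\gamma_n\to0$, then $(\hat\theta_n-\theta)/w_n$ converges in distribution to the law with density proportional to $e^{-|z|^\phi}$, where*

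$$w_n=\Big(\frac{\phi\lambda_0f(\theta)}{b^2\,nh\log(1/\gamma_n)}\Big)^{1/(2\phi)}.$$

At a nondegenerate mode this gives our main result.

**Theorem 3** *Let (A1)–(A4) hold with $a>a^*(\beta)$, and let the mode be nondegenerate.*

(a) *If $nh^5\to\infty$, then*

$$\sqrt{nh^3}(\hat\theta_n-\theta_n)\xrightarrow{\mathcal D}N(0,\sigma^2),\qquad \sigma^2=\lambda_1f(\theta)/f''(\theta)^2.$$

*Suppose also that $K$ has order $\rho\ge2$, that $f$ is $C^{\rho+1}$ near $\theta$, and that $\sqrt{nh^{2\rho+3}}\to A\in[0,\infty)$. Then, with $\delta_\rho=(-1)^\rho\int u^\rho K(u)\,du/\rho!$,*

$$\sqrt{nh^3}(\hat\theta_n-\theta)\xrightarrow{\mathcal D}N\big(-A\delta_\rho f^{(\rho+1)}(\theta)/f''(\theta),\ \sigma^2\big).$$

(b) *If $nh^5\to\gamma\in(0,\infty)$, then $(\hat\theta_n-\theta)/h$ has a nondegenerate limit law which is not normal.*

(c) *If $nh^5\to0$, then*

$$\Big(nh\log\frac1{nh^5}\Big)^{1/4}(\hat\theta_n-\theta)\xrightarrow{\mathcal D}N\Big(0,\frac{\sqrt{2\lambda_0f(\theta)}}{|f''(\theta)|}\Big).$$

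*Remark 1* The bandwidths in Theorem 3 of Hwang and Shin (2016) satisfy (A4) with $\beta=1/5$, and $a^*(1/5)=1+\kappa$. Part (a) therefore replaces their conditions $a>12$ and $a>9$ by $a>3$ and $a>2$. Parts (b) and (c) concern bandwidths that their theorem excludes.

## 4 Bandwidth selection

Let the mode be nondegenerate, $a>1+\kappa$ and $h=n^{-\beta}$. Define

$$\tau_j=\min\Big\{\frac{1-\beta}4,\ \frac12\Big(1-\beta-\frac j{a+\kappa}\Big)\Big\},\qquad j=1,2.$$

Suppose $\beta\ge1/5$ and $\tau_j>0$. By Theorem 1, $n^\tau(\hat\theta_n-\theta)\to0$ for all $\tau<\tau_j$, in probability if $j=1$ and almost completely if $j=2$. No $\tau>\tau_j$ works for all processes satisfying (A3). This follows from Theorem 3 for independent data when $\tau_j=(1-\beta)/4$, and from Theorem 4(b) below otherwise.

The behavior of the estimator is therefore as follows.

| Range of $\beta$ | Behavior of $\hat\theta_n$ |
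|---|---|
| $0<\beta<\frac15$ | normal around $\theta_n$, on the scale $(nh^3)^{-1/2}$ |
| $\beta=\frac15$ | non-normal, on the scale $n^{-1/5}$ |
| $\frac15<\beta<1-\frac2{a+\kappa}$ | normal around $\theta$, on the scale $(nh\log n)^{-1/4}$ |
| $1-\frac2{a+\kappa}<\beta<1-\frac1{a+\kappa}$ | consistent, with worst-case exponent $\tau_1<\frac{1-\beta}4$ |
| $1-\frac1{a+\kappa}<\beta<1$ | inconsistent for some processes |

The order $n^{-1/(2\rho+3)}$, which Hwang and Shin recommend for the mode, lies in the first row. The order $n^{-1/5}$, which is customary for the density, is exactly the exceptional one.

## 5 Example

We now show that the exponents cannot be improved. Put $r_n=\min\{(nh^3)^{-1/2},(nh)^{-1/4}\}$. Each conclusion of Theorem 3 implies $\hat\theta_n-\theta_n=O_p(r_n)$, since $\theta_n-\theta=o(h)$.

**Theorem 4** *Let $f$ and $K$ satisfy (A1) and (A2), with a nondegenerate mode. Let $h=n^{-\beta}$ with $0<\beta<1$, and fix $a>0$ and either type of dependence. In each case below, some stationary sequence with marginal density $f$ satisfies (A3) and has the stated property.*

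(a) *If $a<a^*(\beta)$, then for some $c>0$, $\hat\theta_n-\theta_n$ is not $O_p(n^cr_n)$.*

(b) *Let $j\in\{1,2\}$, $\beta\ge1/5$, $0\le\tau<(1-\beta)/4$ and $1-\beta-2\tau<j/(a+\kappa)$. Then $n^\tau(\hat\theta_n-\theta)$ does not tend to zero in probability if $j=1$, and does not do so almost completely if $j=2$.*

All the examples have the same form. Choose $d_0,c_*>0$ such that $J=[\theta-3d_0,\theta+3d_0]\subset I$ and $f\ge c_*$ on $J$. For a function $g$ with integral zero, put $\|g\|_*=\sup\{\int\varphi g:\mathrm{Lip}(\varphi)\le1\}$.

For each $k\ge1$, take an integer $L_k\ge2$ and a random function $g_k$ with finitely many possible values. Each value is bounded, is supported in $J$, and has integral zero. We require

$$Eg_k=0,\quad g_k\ge-c_*2^{-k},\quad\sum_k\sup_xEg_k(x)^2<\infty,\quad L_k^{\kappa-1}E\|g_k\|_*^\kappa\le C2^{-k}L_k^{-a}.\tag{4}$$

Let $(g_{k,i})_{i\in\mathbb Z}$, $k\ge1$, be independent stationary Markov chains. At each step, the $k$th chain is redrawn from the law of $g_k$ with probability $1/L_k$, and otherwise stays unchanged. Given all the chains, let the $X_i$ be independent with densities $f+\sum_kg_{k,i}$.

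The two terms of (3) correspond to two choices of $g_k$. For $a<1+\kappa$, a persistent ripple of width $h$ inflates the variance. For $a<2/(1-\beta)-\kappa$, a rare cluster of observations creates a false peak.

*Remark 2* Theorems 1(a) and 2(a) of Hwang and Shin (2016) assert consistency and a rate with no condition linking $h$ to $\epsilon_r$. Theorem 4(b), with $\psi_1$, $j=1$, $\tau=0$ and Gaussian $f$ and $K$, shows that such a condition is needed. We use none of their results.

## 6 Conclusion

Under Assumption 1, the exponent (3) separates the decay rates that guarantee the independent-data limit law at a nondegenerate mode from those that do not. We have not settled the case $a=a^*(\beta)$, and we have not treated data-dependent bandwidths. For $\phi\ne2$, only sufficiency has been proved.

## Appendix

### Large sample results for density derivative estimators

Assumption 1 is in force throughout this subsection. The positive constants $c,C$ may change from line to line. For $H\in\{K,K',K''\}$ and a finite set $A$ of integers, put

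$$S_x(A)=\sum_{i\in A}\Big\{H\Big(\frac{x-X_i}h\Big)-EH\Big(\frac{x-X_i}h\Big)\Big\}.$$

Fix integers $l_0,k\ge1$, $m,q\ge2$ and $L\le l_0m^k$, and let $l_\nu=l_0m^\nu$. The *blocks of level $\nu$* are the nonempty integer intervals $(il_\nu,(i+1)l_\nu]\cap[1,L]$. A *family of level $\nu$* consists of $q$ pairwise non-adjacent blocks of level $\nu$ inside one block of level $\nu+1$. There are no such families if $l_\nu\ge L$, and at most $2(L/l_\nu)m^q$ otherwise.

**Lemma 1** (a) *Let $S$ be an additive set function, $y>0$ and $y_0=y/(2q)^k$. If $|S([1,L])|>y$, then either $|S|>y_0$ on a block of level 0, or $|S|>y_0/m$ on every block of some family of level less than $k$.*

(b) *Let $A_1,\dots,A_q$ be a family of level $\nu$, and let $R_i$ be a $\Lambda$-Lipschitz function of $(X_t)_{t\in A_i}$. For $z>0$,*

$$P(\min_iR_i>z)\le\prod_iP(R_i>z/2)+C_q\,l_\nu^{1-a}(\Lambda/z)^\kappa.$$

**Lemma 2** *If $a>1+\kappa$, there is $c>0$ such that, for small $h$ and all $x,x',L$,*

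$$\big|ES_x([1,L])S_{x'}([1,L])-L\,ES_x(\{1\})S_{x'}(\{1\})\big|\le CLh^{1+c}.$$

*In particular, $ES_x([1,L])^2\le CLh$.*

**Lemma 3** *Let $a>1+\kappa$, $H\in\{K,K'\}$ and $\varepsilon>0$. For large $n$, all $L\le n$ and all $y\ge n^\varepsilon(1+\sqrt{Lh})$,*

$$P\Big(\sup_{x\in I}|S_x([1,L])|>y\Big)\le Cn^\varepsilon Ly^{-a-\kappa}.$$

Now put $t_n=\sqrt{nh}$, $\hat s_n=(\hat\theta_n-\theta)/h$, and

$$Z_n(s)=t_n(\hat f_n-E\hat f_n)(\theta+hs),\qquad Q_n(s)=h^{-\phi}\{f(\theta)-E\hat f_n(\theta+hs)\}.$$

Then $\hat s_n$ maximizes $Z_n-\sqrt{\gamma_n}Q_n$ over $\{s:\theta+hs\in I\}$. Let $c_1=\frac12\min\{\beta_0,(1-\beta)/(2\phi)\}$ and $W_n=[-n^{-c_1}/h,\,n^{-c_1}/h]$. Define

$$\Delta_n(z)=\max_{s\in W_n,\,s\le z}(G-\sqrt{\gamma_n}Q_n)(s)-\max_{s\in W_n,\,s\ge z}(G-\sqrt{\gamma_n}Q_n)(s).$$

**Theorem 5** *If $a>a^*(\beta)$, there is $\eta>0$ with the following properties.*

(a) *Let $s_1,\dots,s_p\in W_n$ with $p\le n^\eta/h$. Let $F:\mathbb R^p\to[-1,1]$ be $C^3$, and suppose that for each order 1, 2, 3 the absolute values of its partial derivatives sum to at most $n^\eta$ everywhere. Then, for $\nu=0,1$ and uniformly in these choices,*

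$$EF\big((Z_n^{(\nu)}(s_j))_j\big)-EF\big((G^{(\nu)}(s_j))_j\big)\to0.$$

(b) *For any interior points $z_n$ of $W_n$,*

$$P(\Delta_n(z_n)>n^{-\eta/6})-o(1)\le P(\hat s_n\le z_n)\le P(\Delta_n(z_n)>-n^{-\eta/6})+o(1).$$

### Proofs

Each proof relies only on those before it. We use the elementary inequality

$$\sup_{[0,1]}g^2\le2\int_0^1\{g^2+(g')^2\}.\tag{5}$$

The process $G$ is stationary with $C^1$ paths, and $\sup_{[0,1]}(|G|+|G'|)$ has all moments. By the Borel–Cantelli lemma, $|G(s)|+|G'(s)|=o(|s|^\varepsilon)$ almost surely as $|s|\to\infty$, for every $\varepsilon>0$. To *clip* a variable at $T$ means to project it onto $[-T,T]$.

*Proof of Lemma 1* (a) Suppose that neither alternative holds. Among any $2q-1$ blocks of one level, $q$ are pairwise non-adjacent. So a block of level $\nu+1$ contains at most $2q-2$ blocks of level $\nu$ with $|S|>y_0/m$, and the others contribute at most $y_0$ in total. By induction, $|S|\le(2q)^\nu y_0$ at level $\nu$. Taking $\nu=k$ gives a contradiction.

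(b) Take a $(2/z)$-Lipschitz function $\chi$ with $1_{(z,\infty)}\le\chi\le1_{(z/2,\infty)}$. A product of the $\chi(R_i)$ is bounded by 1 and is $(2\Lambda/z)$-Lipschitz, because its factors involve disjoint variables. The blocks are at least $l_\nu$ apart. Remove the factors of $E\prod_i\chi(R_i)$ one at a time by (2). □

*Proof of Lemma 2* Call a function a *bump* if it is bounded by 1, is $(1/h)$-Lipschitz, and vanishes outside some interval $[z-h,z+h]$. A partition of unity writes $H((x-\cdot)/h)$ as $\sum_i\alpha_i\varphi_i$, with bumps $\varphi_i$ and $\sum|\alpha_i|\le C$. It therefore suffices to prove $|\Gamma|\le CLh^{1+c}$ for bumps $\varphi,\chi$, where

$$\Gamma=\sum_{1\le i<j\le L}\mathrm{Cov}(\varphi(X_i),\chi(X_j)).$$

Let $D$ be the supremum of $\mathrm{Var}(\sum_{i=1}^l\varphi(X_i))/(lh)$ over all $l$ and all bumps. By (2), it is finite for each $h$. Choose $\eta\in(0,1/2)$ with $(a-\kappa)(1-\eta)\ge1+4\eta$.

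*Step 1: dyadic decomposition.* By (A3), each term of $\Gamma$ is $O(h^2)$, so the terms with $j=i+1$ contribute $O(Lh^2)$. For any other pair, take the largest $l=2^\nu$ such that the dyadic intervals of length $l$ containing $i$ and $j$ are distinct and non-adjacent. This partitions the pairs into products $A\times A'$ of intervals of length at most $l$, at distance at least $l$. There are at most $2L/l$ products for each $l$.

Put $U=\sum_A\varphi(X_i)$ and $V=\sum_{A'}\chi(X_j)$. Termwise bounds give

$$|\mathrm{Cov}(U,V)|/l\le C\min(lh^2,\ l^{-1}h^{-2}).$$

Hence the scales $l\le h^{-1+\eta}$ and $l\ge h^{-4}$ contribute $O(Lh^{1+\eta})$. There remain $O(\log(1/h))$ scales, with $h^{-1+\eta}<l<h^{-4}$.

If $\kappa=2$, then (2) applied to $U/l$ and $V/l$ gives $|\mathrm{Cov}(U,V)|/l\le Cl^{-a}h^{-2}\le Ch^{1+2\eta}$ at these scales, and we are done. From now on let $\kappa=1$.

*Step 2: counts in one window.* Let $N(A)=\#\{i\in A:|X_i-z|\le h\}$ and $T=lh^{1-2\eta}\ge h^{-\eta}$. We claim that

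$$P(N([1,l])>y)\le Clh^{1+\eta}y^{-2},\qquad T\le y\le l.\tag{6}$$

Apply Lemma 1(a) to $N$ on $[1,l]$, with

$$l_0=\lceil h^{-1+\eta}\rceil,\quad q=\lceil10/\eta\rceil,\quad m=\lceil h^{-\eta/(q+1)}\rceil,\quad k=\lceil4(q+1)/\eta\rceil.$$

Then $y_0\asymp y$, and $y_0\ge2$ for small $h$. On a block of level 0, (A3) gives $EN(N-1)\le Cl_0^2h^2$. So the first alternative has probability at most $C(l/l_0)(l_0h/y)^2\le Clh^{1+\eta}y^{-2}$.

At a level with $l_\nu<l$, put $\delta=yh^{2\eta}/l_\nu\ge h$. Bound $N$ by $\sum g(X_i)$, where $0\le g\le1$ is $(1/\delta)$-Lipschitz, equals 1 on $[z-\delta,z+\delta]$, and vanishes outside $[z-2\delta,z+2\delta]$. By Lemma 1(b) and Markov's inequality, a given family realizes the second alternative with probability at most

$$C\{(mh^{2\eta})^q+l_\nu^{2-a}mh^{-2\eta}y^{-2}\}.$$

The sum over the families of this level is at most

$$Cl\{(m^2h^{2\eta})^q+m^{q+1}h^{-2\eta}l_0^{1-a}y^{-2}\}\le Cl\{h^{10}+h^{1+\eta}y^{-2}\}.$$

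Since $y\le h^{-4}$ and the number of levels is fixed, (6) follows.

*Step 3: clipping.* Let $\bar U,\bar V$ be $U,V$ clipped at $T$. By (2),

$$|\mathrm{Cov}(\bar U,\bar V)|/l\le CTl^{-a}/h\le Ch^{1+2\eta}.$$

We have $|U-\bar U|\le(N(A)-T)_+$, so integrating (6) gives $E(U-\bar U)^2\le Clh^{1+\eta}\log(1/h)$. The same holds for $V$. Clipping does not increase variances, so $\bar U$ and $V$ have variance at most $Dlh$. Apply the Cauchy–Schwarz inequality to

$$\mathrm{Cov}(U,V)-\mathrm{Cov}(\bar U,\bar V)=\mathrm{Cov}(U-\bar U,V)+\mathrm{Cov}(\bar U,V-\bar V),$$

and sum over all products and scales. This yields $|\Gamma|\le CL(1+\sqrt D)h^{1+\eta/3}$. Taking $\chi=\varphi$ gives $D\le C(1+\sqrt D)$. Hence $D\le C$, and the lemma follows. □

*Proof of Lemma 3* We may assume $\varepsilon<1$ and $y\le2\|H\|_\infty n$. Take

$$\eta=\varepsilon/7,\quad q=\lceil2(a+\kappa+2)/\eta\rceil,\quad m=\lceil n^{\eta/(q+6)}\rceil,\quad k=\lceil(q+6)/\eta\rceil.$$

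Let $y_0=y/(2q)^k$ and $l_0=\lfloor y_0/(2\|H\|_\infty)\rfloor\asymp y$. Then the first alternative of Lemma 1(a) is impossible for every $S_x$.

Fix a family $A_1,\dots,A_q$ of level $\nu$, with $l=l_\nu<L$. Put $\delta=yn^{-\eta}/l$, so that $1/n\le\delta\le1$ for large $n$. We claim that

$$P\Big(\sup_{x\in I}\min_i|S_x(A_i)|>\frac{y_0}m\Big)\le\frac{Cn^\eta}\delta\Big\{(m^2n^{-\eta})^q+l^{1-a}\Big(\frac{mn^\eta}{y\delta}\Big)^\kappa\Big\}.\tag{7}$$

Suppose first that $\delta\ge n^\eta h$. Cover $I$ by at most $C/\delta$ cells of length $\delta$. For one cell, let $0\le g\le1$ be $(1/\delta)$-Lipschitz, equal to 1 within distance $\delta$ of the cell, and zero beyond distance $2\delta$. Put $R_i=\sum_{t\in A_i}g(X_t)$. For $x$ in the cell, the rapid decrease of $H$ gives

$$|S_x(A_i)|\le\|H\|_\infty R_i+1+Clh.$$

Since $lh\le yn^{-2\eta}$, we have $1+Clh=o(y/m)$. So the event in (7) forces $\min_iR_i>cy/m$ for some cell. By Markov's inequality, $P(R_i>cy/(2m))\le Cmn^{-\eta}$. Lemma 1(b) now gives (7).

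Suppose next that $\delta<n^\eta h$. Cover $I$ by at most $C/h\le Cn^\eta/\delta$ cells of length $h$, and let $R_i$ be the supremum of $|S_x(A_i)|$ over one cell. Its Lipschitz constant is at most $Cn^\eta/\delta$. By (5) and Lemma 2 for $H$ and $H'$, we have $ER_i^2\le Clh$. Hence $P(R_i>y_0/(2m))\le Cm^2n^{-2\varepsilon}$, and Lemma 1(b) again gives (7).

Multiply (7) by $2(L/l)m^q$. Since $m^3\le Cn^{\eta/2}$, the first term contributes at most $CLn^{2-\eta q/2}\le CLy^{-a-\kappa}$. The second contributes at most

$$CLm^{q+\kappa}n^{2(1+\kappa)\eta}\,l^{1+\kappa-a}y^{-1-2\kappa}\le CLn^{7\eta}y^{-a-\kappa},$$

because $l\ge cy$ and $a>1+\kappa$. Summing over the $k$ levels completes the proof. □

*Proof of Theorem 1* Write $f(\theta)-f(\theta+y)=b|y|^\phi(1+e(y))$, where $e$ is bounded on $\mathbb R$ and $e(y)\to0$ as $y\to0$. Then

$$Q_n(s)=b\int K(s-v)|v|^\phi(1+e(hv))\,dv.$$

By dominated convergence, $Q_n\to Q$ locally uniformly, together with two derivatives. Split the integral according to whether $|v-s|$ exceeds a small multiple of $|s|$. This shows that for every $\varepsilon>0$ there are $\delta,C_\varepsilon>0$ such that

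$$\big|Q_n(s)-b|s|^\phi\big|\le\varepsilon|s|^\phi+C_\varepsilon\qquad\text{if }|hs|\le\delta.\tag{8}$$

Moreover, $E\hat f_n\to f$ uniformly on $I$, and $\theta$ is the unique maximizer. Hence, for large $n$,

$$Q_n(s)\ge c|s|^\phi-C\qquad\text{if }\theta+hs\in I.\tag{9}$$

Comparing $Z_n-\sqrt{\gamma_n}Q_n$ at $\hat s_n$ and at 0 gives, with $H=K$,

$$|\hat\theta_n-\theta|^\phi\le C\Big\{h^\phi+\frac1{nh}\sup_{x\in I}|S_x([1,n])|\Big\}.$$

By Lemma 3 and $a+\kappa>3$, the supremum exceeds $n^\varepsilon(1+t_n+n^{j/(a+\kappa)})$ with probability at most $Cn^{1-j-2\varepsilon}$. This tends to zero for $j=1$ and is summable for $j=2$. Since $\varepsilon$ is arbitrary, the theorem follows. □

*Proof of Theorem 5* There is $c_0>0$ such that, for large $n$,

$$nt_n^{-a-\kappa}\le n^{-c_0},\qquad h^{-2}n^{1-a}(t_nh)^{-\kappa}\le n^{-c_0}.\tag{10}$$

The first inequality follows from $a+\kappa>2/(1-\beta)$. The second needs $a>5\beta$ if $\kappa=2$, and $a>(1+7\beta)/2$ if $\kappa=1$. These hold because $\max\{3,2\beta/(1-\beta)\}\ge5\beta$ and $(1+\beta)/(1-\beta)\ge(1+7\beta)/2$.

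(a) Take $H=K^{(\nu)}$, and let $\Sigma$ be the covariance matrix of $(G^{(\nu)}(s_j))_j$. Fix $0<\varepsilon<(1-\beta)/10$ with $(1+4a+2\kappa)\varepsilon\le c_0/2$.

*Step 1: blocking.* Put $k=\lceil n^\varepsilon\rceil$, $r=\lceil n^{1-4\varepsilon}\rceil$ and $L=\lfloor n/k\rfloor-r$. Divide $[1,n]$ into intervals $A_1,\dots,A_k$ of length $L$, each followed by a gap of length $r$ or $r+1$. Let $Y_i$ be the vector with coordinates $Y_{ij}=S_{\theta+hs_j}(A_i)/t_n$. Let $\bar Y_i$ be $Y_i$ with each coordinate clipped at $y_1=n^{-2\varepsilon/5}$.

By (10) and Lemma 3 with parameter $\varepsilon/20$,

$$kP(\|Y_1\|_\infty>y)\le Cn^{\varepsilon-c_0}y^{-a-\kappa},\qquad y\ge y_1.\tag{11}$$

The same lemma applies to each gap at the threshold $t_nn^{-3\varepsilon/2}$. Thus, outside an event of probability $O(n^{-c_0/2})$, the vector $(Z_n^{(\nu)}(s_j))_j$ is within $2n^{-\varepsilon/2}$ of $\sum_i\bar Y_i$ in the maximum norm. Replacing it by this sum changes $EF$ by $O(n^{\eta-\varepsilon/2}+n^{-c_0/2})$.

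*Step 2: moments.* By Lemma 2 and $kL/n=1-O(n^{-3\varepsilon})$,

$$kEY_{1j}Y_{1j'}=\int H(s_j-v)H(s_{j'}-v)f(\theta+hv)\,dv+O(n^{-c})=\Sigma_{jj'}+O(n^{-c}).$$

The last equality uses $|f(\theta+hv)-f(\theta)|\le C|hv|^\phi$ and $s_j\in W_n$. Integrating (11) gives $kE(|Y_{1j}|+Y_{1j}^2;\,|Y_{1j}|>y_1)=O(n^{-c_0/2})$. By the Cauchy–Schwarz inequality it follows that, uniformly in $j,j'$,

$$kE\bar Y_{1j}=O(n^{-c}),\qquad kE\bar Y_{1j}\bar Y_{1j'}=\Sigma_{jj'}+O(n^{-c}),\tag{12}$$

where $c>0$ does not depend on $\eta$.

*Step 3: replacement.* Let $\xi_1,\dots,\xi_k$ be independent $N(0,\Sigma/k)$ vectors, independent of the data. Put $V_i=\sum_{i'<i}\bar Y_{i'}$ and $F_i(v)=EF(v+\sum_{i'>i}\xi_{i'})$. It remains to bound

$$\sum_{i=1}^kE\{F_i(V_i+\bar Y_i)-F_i(V_i+\xi_i)\}.$$

Expand both terms to second order at $V_i$. Since $E\|\xi_i\|_\infty^3\le C(k^{-1}\log n)^{3/2}\le Cy_1^3$, the remainders total $O(kn^\eta y_1^3)=O(n^{\eta-\varepsilon/5})$.

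Write the expectation of each other term as a product of expectations plus a covariance. By (12), the differences of the products total $O(n^{\eta-c})$. There remain $k(p+p^2)$ covariances, of the forms

$$\mathrm{Cov}(\partial_jF_i(V_i),\bar Y_{ij}),\qquad \mathrm{Cov}(\partial_{jj'}F_i(V_i),\bar Y_{ij}\bar Y_{ij'}).$$

After the first argument is divided by $n^\eta$, both arguments are bounded by 1 and are $C/(t_nh)$-Lipschitz in the observations. By (2) and (10), the covariances total at most

$$Ckp^2n^{\eta+1}(t_nh)^{-\kappa}r^{-a}\le Cn^{3\eta-c_0/2}.$$

For small $\eta$, all these errors tend to zero.

(b) By Theorem 1 and (10), $P(\hat s_n\in W_n)\to1$. Define $\hat\Delta_n$ as $\Delta_n(z_n)$, with $Z_n$ in place of $G$. On $\{\hat s_n\in W_n\}$,

$$\hat\Delta_n>0\ \Longrightarrow\ \hat s_n\le z_n\ \Longrightarrow\ \hat\Delta_n\ge0.$$

Cut the parts of $W_n$ to the left and right of $z_n$ into a total of $p\le n^\eta/h$ closed cells of length at most $n^{-\eta/2}$. Choose $s_j$ in the $j$th cell, and let $d_j$ be the minimum of $\sqrt{\gamma_n}Q_n$ on that cell. With $\Lambda=n^{\eta/4}$, put

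$$M(v)=\frac1\Lambda\log\sum_{\text{left}}e^{\Lambda(v_j-d_j)}-\frac1\Lambda\log\sum_{\text{right}}e^{\Lambda(v_j-d_j)}.$$

Each term is within $\Lambda^{-1}\log p$ of the corresponding maximum. Direct differentiation shows that the absolute values of the partial derivatives of $M$ of order $i\in\{1,2,3\}$ sum to at most $C\Lambda^{i-1}$.

By Lemma 3 and (10), $\sup_{W_n}|Z_n'|=o_p(n^{\eta/4})$. The same bound holds for $G'$. Therefore $M((Z_n(s_j))_j)-\hat\Delta_n$ and $M((G(s_j))_j)-\Delta_n(z_n)$ are both $o_p(n^{-\eta/5})$.

Apply (a) to $F=\chi(n^{\eta/5}M)$, whose derivative sums are $O(\Lambda^3)=o(n^\eta)$. Here $\chi$ is smooth and increases from 0 to 1, on $[1,2]$ for the lower bound and on $[-2,-1]$ for the upper bound. This gives (b). □

*Proof of Theorem 2* (a) By (9), the convergence $Q_n\to Q$ and the growth bound on $G$,

$$\gamma_n^{-1/2}\Delta_n(z)\to\inf_{s\ge z}Q(s)-\inf_{s\le z}Q(s)\quad\text{almost surely}.$$

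The limit has the sign of $z-s_0$, so Theorem 5(b) gives $\hat s_n\to s_0$ in probability. Also $s_n=(\theta_n-\theta)/h\to s_0$, by (9) and $Q_n\to Q$, and hence $Q_n'(s_n)=0$ for large $n$. With probability tending to one, the first-order condition at $\hat s_n$ reads

$$Z_n'(\hat s_n)=\sqrt{\gamma_n}\,Q_n'(\hat s_n)=\sqrt{\gamma_n}\,\{Q''(s_0)+o_p(1)\}(\hat s_n-s_n).$$

When $|\hat s_n-s_0|\le1$,

$$|Z_n'(\hat s_n)-Z_n'(s_0)|^2\le|\hat s_n-s_0|\int_{s_0-1}^{s_0+1}(Z_n'')^2,$$

and this is $o_p(1)$ by Lemma 2 with $H=K''$. Finally, $Z_n'(s_0)\xrightarrow{\mathcal D}N(0,\lambda_1f(\theta))$ by Theorem 5(a) with $p=1$.

(b) The process $G-\sqrt\gamma\,Q$ tends to $-\infty$ at infinity, so it has a maximizer $\xi$. A continuous Gaussian process on a σ-compact metric space, whose increments between distinct points have nonzero variance, almost surely has at most one maximizer (Kim and Pollard 1990, Lemma 2.6). Thus $\xi$ is unique. As in (a), $\Delta_n(z)$ converges almost surely, now to a limit with the sign of $z-\xi$. Theorem 5(b) gives $P(\hat s_n\le z)\to P(\xi\le z)$ whenever $P(\xi=z)=0$.

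(c) Put $\sigma_0^2=\lambda_0f(\theta)$, $\bar G=G/\sigma_0$ and $\mu=\sqrt{\lambda_1/\lambda_0}/(2\pi)$. The covariance of $\bar G$ is $1-\lambda_1s^2/(2\lambda_0)+o(s^2)$ at zero and $o(1/\log s)$ at infinity. We use two classical facts about such a process (Leadbetter et al. 1983, Chapters 7 and 8). First, by Rice's formula, the mean number of upcrossings of $v$ per unit time is $\mu e^{-v^2/2}$, so

$$P\big(\max_{[0,T]}\bar G>v\big)\le(1+\mu T)e^{-v^2/2},\qquad v\ge0.\tag{13}$$

Second, $P(\max_{[0,T]}\bar G\le v)\to e^{-x}$ when $T,v\to\infty$ with $T\mu e^{-v^2/2}\to x$.

Take $T=w_n/h$, which tends to infinity. Define $u>0$ by $T\mu e^{-u^2/2}=1$, and set

$$\zeta_n(z)=u\{\bar G(Tz)-u\},\qquad D_n(z)=u\sqrt{\gamma_n}\,Q_n(Tz)/\sigma_0.$$

Since $u^2\sim\phi^{-1}\log(1/\gamma_n)$, we have $u\sqrt{\gamma_n}\,bT^\phi/\sigma_0\to1$. By (8), $D_n(z)\to|z|^\phi$ locally uniformly. By (9), $D_n(z)\ge c|z|^\phi-1$ on $W_n/T$ for large $n$. The intervals $W_n/T$ eventually contain every compact set.

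Let $J_1,\dots,J_N$ be compact intervals with disjoint interiors. The second fact gives $P(\max_{J_i}\zeta_n\le y)\to\exp(-|J_i|e^{-y})$. These maxima are asymptotically independent. To see this, restrict the stochastic integral defining $\bar G$ to $TJ_i$, which produces independent processes $\bar G_i$. Remove from $TJ_i$ its two end pieces of length $\sqrt T$. On the rest, $\bar G-\bar G_i$ and its derivative have variance $O(T^{-4})$, so $\sup|\bar G-\bar G_i|=O_p(1/T)$ by (5). On the end pieces, the maximum of $u(\bar G-u)$ tends to $-\infty$ in probability by (13).

Inequality (13) also gives $P(\max_{[i,i+1]}\zeta_n>y)\le2e^{-y}$ for $y\ge0$ and large $n$. Hence, for fixed $y$, the probability that $\zeta_n-D_n$ exceeds $y$ somewhere on $(W_n/T)\setminus[-M,M]$ tends to zero as $M\to\infty$, uniformly in large $n$.

On $[-M,M]$, approximate $|z|^\phi$ from above and below by step functions. It follows that the maxima of $\zeta_n-D_n$ over the parts of $W_n/T$ to the left and right of a fixed $z$ converge jointly to independent variables $V_-,V_+$, where

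$$P(V_\pm\le y)=\exp(-m_\pm e^{-y}),\qquad m_-=\int_{-\infty}^ze^{-|v|^\phi}dv,\quad m_+=\int_z^\infty e^{-|v|^\phi}dv.$$

Thus $u\Delta_n(Tz)/\sigma_0\xrightarrow{\mathcal D}V_--V_+$. The variables $e^{-V_\pm}$ are exponential with rates $m_\pm$, and $u=O(\sqrt{\log n})$. Theorem 5(b) gives

$$P(\hat\theta_n-\theta\le w_nz)\to P(V_->V_+)=\frac{m_-}{m_-+m_+}.\qquad\square$$

*Proof of Theorem 3* Here $Q(s)=bs^2+\text{const}$, so $s_0=0$, $Q''=|f''(\theta)|$ and $\theta_n-\theta=o(h)$. Part (c) and the first assertion of (a) follow from Theorem 2.

For the second assertion of (a), Taylor's formula gives $E\hat f_n'(\theta)=h^\rho\{\delta_\rho f^{(\rho+1)}(\theta)+o(1)\}$. The part of $f$ away from $\theta$ is negligible here by (A2). Between $\theta$ and $\theta_n$ we have $E\hat f_n''=f''(\theta)+o(1)$, and $E\hat f_n'(\theta_n)=0$. Hence $\theta_n-\theta=-h^\rho\{\delta_\rho f^{(\rho+1)}(\theta)/f''(\theta)+o(1)\}$, as required.

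In (b), the limit $\xi$ maximizes $G(s)-\sqrt\gamma\,bs^2$. Its law is symmetric, and $\xi\ne0$ almost surely because $G'(0)\ne0$. So it is nondegenerate. If $i\le|\xi|\le i+1$, then $G(\xi)-G(0)\ge\sqrt\gamma\,bi^2$. By (13), this event has probability at most $Ce^{-ci^4}$. No nondegenerate normal law has such tails. □

*Proof of Theorem 4*

*Step 1: condition (4) implies (A3).* The process of Sect. 5 is stationary with marginal density $f$. The density of $(X_0,X_r)$ is

$$f(x)f(y)+\sum_k(1-1/L_k)^rEg_k(x)g_k(y),$$

which is bounded uniformly in $r$.

To check (1), assume $i_u=0$ and put $\omega_i=(g_{k,i})_k$. This is a reversible Markov chain. The covariance in (1) equals that of $\bar\Phi_1(\omega_0)=E(\Phi_1|\omega_0)$ and $\bar\Phi_2(\omega_r)=E(\Phi_2|\omega_r)$.

Change the $k$th coordinate of $\omega_r$ from $g$ to $g'$, keeping all later redraws the same. The expected number of arguments of $\Phi_2$ whose conditional density changes is at most $\min(v,L_k)$. Replacing these densities one at a time shows that $\bar\Phi_2$ changes by at most $\mathrm{Lip}(\Phi_2)\min(v,L_k)\|g-g'\|_*$. By reversibility, the analogous bound holds for $\bar\Phi_1$.

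Condition on the set $\mathcal R$ of coordinates not redrawn in $(0,r]$. This does not change the law of $\omega_0$ or of $\omega_r$, and their other coordinates are independent. Revealing the shared coordinates in order writes the conditional covariance as $\sum_{k\in\mathcal R}E\,M_{1k}M_{2k}$. The martingale differences satisfy $|M_{1k}|,|M_{2k}|\le2$ and

$$|M_{2k}|\le\mathrm{Lip}(\Phi_2)\min(v,L_k)\,(\|g_{k,0}\|_*+E\|g_k\|_*),$$

with the analogous bound for $M_{1k}$.

For $\psi_1$, use both Lipschitz bounds and $\min(u,L_k)\min(v,L_k)\le\min(u,v)L_k$. For $\psi_2$, bound either factor by 2. In both cases (1) holds with

$$\epsilon_r=4\sum_ke^{-r/L_k}L_k^{\kappa-1}E\|g_k\|_*^\kappa\le C\sum_k2^{-k}e^{-r/L_k}L_k^{-a}=O(r^{-a}).$$

*Step 2: isolating one chain.* Below, $g_k$ and $L_k$ are defined in terms of an integer $n_k$, and $E\|g_k\|_1\to0$ as $n_k\to\infty$. Let $B_k$ be the sum of the supremum norms of the possible values of $g_k$. Choose the $n_k$ successively, so large that the definitions below meet the requirements of Sect. 5 and

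$$n_k>2n_{k-1},\qquad n_{k-1}E\|g_k\|_1\le2^{-k},\qquad2^k+\sum_{k'<k}B_{k'}\sqrt{L_{k'}}\le\log n_k.$$

Let $n_k\le n\le2n_k$, $\bar g_k=n^{-1}\sum_{i=1}^ng_{k,i}$ and $K_h=h^{-1}K(\cdot/h)$. Condition on any path of the $k$th chain with $\|\bar g_k\|_\infty\le\log n$. For $\nu=0,1$ and every $\varepsilon>0$,

$$h^\nu\sup_I\big|\{\hat f_n-K_h*f-K_h*\bar g_k\}^{(\nu)}\big|=o_p(n^\varepsilon/t_n)\tag{14}$$

as $k\to\infty$, uniformly in $n$ and in the path.

Indeed, deleting the chains $k'>k$ changes the law of the sample by at most $n\sum_{k'>k}E\|g_{k'}\|_1\le2^{1-k}$ in total variation. For $k'<k$, each state frequency has variance at most $2L_{k'}/n$, so $\sum_{k'<k}\|\bar g_{k'}\|_\infty=O_p(n^{-1/2}\log n)$. Given the remaining chains, the observations are independent, and their average density is at most $C\log n$ with probability tending to one. Bernstein's inequality on a grid of mesh $n^{-3}$ then bounds the conditional fluctuation in (14) by $O_p(\log n/t_n)$.

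*Step 3: rare clusters.* We prove (b). Put $h_k=n_k^{-\beta}$ and

$$d=d_0n_k^{-\tau},\qquad L_k=\lceil k2^kn_kh_kd^2\rceil,\qquad \pi_k=L_kn_k^{-j}.$$

Since $\tau<(1-\beta)/4\le\beta$, both $h_k/d$ and $1/(t_{n_k}d^2)$ are $O(n_k^{-c})$.

Let $U$ be uniform on $\{\theta+d+ih_k:0\le i<\lfloor d/h_k\rfloor\}$. Let $p_U$ and $p_J$ be the uniform densities on $[U,U+h_k)$ and on $J$. With an independent Bernoulli$(\pi_k)$ variable $Y$ and a small constant $c'>0$, define

$$g_k=c'2^{-k}\{Y(p_U-p_J)-\pi_k(Ep_U-p_J)\}.$$

We have $\pi_k\le L_k/n_k\le Ck2^kh_kd^2$ and $Ep_U\le C/d$. Consequently $g_k\ge-c_*2^{-k}$, and

$$Eg_k(x)^2\le\frac{C4^{-k}\pi_k}{h_kd}\le Ck2^{-k},\qquad E\|g_k\|_*^\kappa\le C2^{-k}\pi_k.$$

Since $L_k=n_k^{1-\beta-2\tau+o(1)}$, the hypothesis gives $L_k^{a+\kappa}\le n_k^j$. Thus (4) holds.

Call the intervals between successive redraws *stretches*. Let $\Omega_k$ be the event that exactly one stretch of the $k$th chain meeting $[1,2n_k]$ has $Y=1$, and that this stretch lies in $[1,n_k]$ and has length $\ell\in[L_k,2L_k]$.

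By the law of large numbers, with probability tending to one, at most $3n_k/L_k$ stretches meet $[1,2n_k]$, and at least $cn_k/L_k$ of them have the required position and length. Hence

$$P(\Omega_k)\ge c(n_k/L_k)\,\pi_k(1-\pi_k)^{3n_k/L_k}\ge cn_k^{1-j}.$$

On $\Omega_k$, for $n_k\le n\le2n_k$, we have $\bar g_k=c'2^{-k}(\ell/n)p_U+o(d^2)$ uniformly. The main term has height of order $kd^2$ and width between $h$ and $2h$. Since $\int K=1$, its convolution with $K_h$ is at least $ckd^2$ at some point $U+O(h)$. At that point, (14) gives

$$\hat f_n\ge f(\theta)+(ck-C)d^2+o_p(d^2).$$

On $|x-\theta|\le d/2$, (9), (14) and (A2) give $\hat f_n\le f(\theta)+o_p(d^2)$. Therefore, for large $k$,

$$P(|\hat\theta_n-\theta|>d/2)\ge cn_k^{1-j},\qquad n_k\le n\le2n_k.$$

For $j=1$ these probabilities do not tend to zero, and for $j=2$ their sum over $n$ diverges. This proves (b).

It also proves (a) when $1+\kappa\le a<2/(1-\beta)-\kappa$. In that case $\beta>1/3$, and (b) applies with $j=1$ and some $\tau<(1-\beta)/4$.

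*Step 4: ripples.* It remains to prove (a) for $a<1+\kappa$. Since $K'$ is not constant, there is a compactly supported $g$ with $|g|\le c_*$, $\int g=0$ and $(K*g)'(0)\ne0$. The function $K*g$ is nonzero and has integral zero, so it takes both signs.

Let $n=n_k$ and $d=t_n^\eta r_n$, with $\eta>0$ small. Put $x_k=\theta+d$ if $\beta\ge1/5$, and $x_k=\theta$ otherwise. With a fair random sign $Y$, define

$$g_k=Y2^{-k}g\big((\cdot-x_k)/h\big),\qquad L_k=\lceil t_n^{8\eta}/h\rceil.$$

Then $\|g_k\|_*\le C2^{-k}h^2$. Since $a+\kappa-1<2\kappa$, condition (4) holds for small $\eta$.

With probability tending to one, $[1,n]$ is divided into at most $2n/L_k$ stretches, and their squared lengths then sum to at least $nL_k/2$. By the Paley–Zygmund inequality for Rademacher sums, the average sign is at least $c\sqrt{L_k/n}\ge ct_n^{4\eta-1}$ in absolute value, with probability bounded away from zero. On this event, for large $k$,

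$$K_h*\bar g_k(x)=\pm\alpha\,(K*g)\big((x-x_k)/h\big),\qquad t_n^{3\eta-1}\le\alpha\le1.$$

If $\beta\ge1/5$, then $d^2=t_n^{2\eta-1}=o(\alpha)$ and $h/d\le t_n^{-\eta}$. By (14), $\hat f_n\ge f(\theta)+c\alpha+o_p(\alpha)$ at some point $x_k+O(h)$, while $\hat f_n\le f(\theta)+o_p(\alpha)$ on $|x-\theta|\le d/2$.

If $\beta<1/5$, then $d=o(h)$ for small $\eta$. On $|x-\theta_n|\le d$ we have $h|(K_h*f)'|\le Chd=Ct_n^{\eta-1}$, whereas $h|(K_h*\bar g_k)'|\ge c\alpha$. By (14), with conditional probability tending to one, $\hat f_n'$ has no zero there.

In both cases $\theta_n-\theta=o(h)$, and we conclude that $P(|\hat\theta_n-\theta_n|>t_n^\eta r_n/3)$ stays bounded away from zero along $(n_k)$. This proves (a). □
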